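# Every Stable, Forgetful Value-Learning Rule Can Oscillate under Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon proved that linear SARSA(0) converges to a bounded region, though perhaps not to a point. We show that no rule in a broad class can guarantee a point instead. The rules may keep any finite number of auxiliary weights. They use one learning-rate sequence, see states only through features, and explore ε-greedily or by softmax. We require that they forget the start of a long trajectory, and that on one prediction problem they are differentiable, exponentially stable and responsive to rewards.

For each such rule we construct a deterministic Markov decision process with two actions, four features and arbitrarily small approximation error. From an open set of initial weights, the rule oscillates forever, with probability arbitrarily close to 1 when the learning rates are small. For ε-greedy rules that meet further growth and rank conditions, including SARSA, Q-learning and residual gradient, we obtain nonconvergence with probability 1 from every start.

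## 1 Introduction

Gordon [1] explains the behavior of SARSA(0) in two steps. Under a fixed policy the weights are drawn to a fixed point. When the policy follows the weights, the fixed point moves, and the guarantee weakens to convergence to a region. One might hope that a better update would settle down anyway, perhaps by using a true gradient, a correction term, momentum or target weights. This paper shows that, for rules which forget the start of a long trajectory, stable learning under a fixed policy already implies oscillation on some Markov decision process (MDP).

Earlier negative results in reinforcement learning treat particular algorithms. SARSA can switch policies forever [2], and ε-greedy Q-learning can be trapped on a boundary between policies [3]. Such switching is compatible with convergence of the weights to a point on the boundary. True oscillation has been proved for Monte Carlo optimistic policy iteration, with positive probability [4], and for a coarse Q-learning rule, with probability 1 [5].

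Positive results typically fix the behavior policy [6, 7], or require the policy to depend on the weights weakly enough for the MDP at hand [8, 9]. For more sensitive policies, Zhang et al. [10] bound the region reached by projected SARSA. Our first theorem shows that, within our class, no update rule and no softmax temperature work for all MDPs.

The closest impossibility results concern games. Hart and Mas-Colell [11] treat uncoupled dynamics without auxiliary variables, and Letcher [12] treats a class of gradient-based methods. Toonsi and Shamma [13] allow linear auxiliary dynamics in gradient play and find a game whose equilibrium is linearly unstable. That approach is unavailable for ε-greedy policies, which cannot be linearized at a tie. We instead construct an attracting cycle, for auxiliary dynamics of any finite order. The cycle survives discontinuous policies and sampling noise.

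The results have limits. The MDP depends on the rule and may be very large, and the oscillation may be small. We do not cover growing replay buffers, separately trained actors, or learning rates whose ratio tends to zero.

## 2 The algorithms

Our MDPs are finite, deterministic, acyclic and undiscounted, with actions 0 and 1. The approximation is $Q(s,a)=\phi(s,a)^{\mathrm T}w$ with $w\in\mathbb R^4$. As in [1], the policy changes only between trajectories.

The agent takes action 1 with probability $\psi(Q(s,1)-Q(s,0))$. Here $\psi$ is nondecreasing, and $\psi(-x)<1/2<\psi(x)$ for $x>0$. This includes ε-greedy exploration for every $\epsilon<1$ and softmax at every finite temperature.

A *learner* stores a vector $z\in\mathbb R^n$ whose first four coordinates are $w$. The other coordinates are auxiliary. The *record* $\tau$ of a trajectory lists, for each step, the features of both actions, the action taken and the reward. After trajectory $t$ the learner sets

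$$z_{t+1}=z_t+\alpha_tU(z_t,\tau_t)+O(\alpha_t^2).$$

For each $\tau$, the function $U(\cdot,\tau)$ may be any measurable function that is bounded on bounded sets. For each MDP, the remainder is uniform over bounded sets of $z_t$ and over $\alpha_t\le1$. It allows a locally Lipschitz rule to update after every transition. The learning rates are positive and fixed in advance, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Our assumptions refer to one prediction problem. For $v\in\mathbb R^3$ write $\bar v=(v_1,v_2,v_3,1)$. A *lap with parameter $v$* visits five states, numbered 0 to 4, in order. Both actions at state $i$ have feature $\phi_i$ and reward $(\phi_i-\phi_{i+1})^{\mathrm T}\bar v$, where $\phi_0=\phi_5=0$ and $\phi_1,\dots,\phi_4$ are the basis vectors $e_1,\dots,e_4$. The rewards in a lap sum to zero, so $w=\bar v$ gives the exact values along any string of such laps.

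Let $F_N(z,p,v)$ be the mean of $U(z,\tau)$ when $\tau$ consists of a fixed record $p$ followed by $N$ laps with parameter $v$. Let $Cz=(w_1,w_2,w_3)$, and let $w^*=(0,0,0,1)$.

**A1 (forgetful).** There are numbers $\nu_N>0$ and a function $f$ such that, for every $p$ and $v$, we have $F_N(z,p,v)/\nu_N\to f(z,v)$ as $N\to\infty$, uniformly on bounded sets of $z$.

**A2 (stable).** There is a point $z^*$, with weights $w^*$, near which

$$f(z,v)=A(z-z^*)+Bv+o(\|z-z^*\|+\|v\|).$$

All eigenvalues of $A$ have negative real part, and $H=-CA^{-1}B$ is invertible.

The matrix $H$ is the sensitivity of the learned values to the true ones, so an unbiased learner has $H=I$. Only our second theorem uses the next assumption.

**A3.** The convergence in A1 is uniform on $\mathbb R^n$ after division by $1+\|z\|$. The function $f(\cdot,0)$ is continuous. For some $\rho_0,K_0>0$, all $z$ and all $\|v\|\le1$,

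$$\|f(z,0)\|\ge\rho_0\|z-z^*\|,\qquad \|f(z,v)-f(z,0)\|\le K_0\|v\|(1+\|z\|).$$

Finally, $CB$ has rank at least 2.

The rank condition says that rewards act on $w$ directly. It is automatic when there are no auxiliary weights, since $CB$ is then the rank-3 matrix $B$ with one row removed.

Here are some examples, with $\nu_N=N$. Write $x=w-\bar v$ and $G=\sum_i\phi_i(\phi_i-\phi_{i+1})^{\mathrm T}$. The auxiliary weights are $u$, and their learning rate is $\beta\alpha_t$ for a constant $\beta>0$.

| Rule | $f$ |
|---|---|
| SARSA(0), Expected SARSA, Q-learning | $-Gx$ |
| Residual gradient | $-(G+G^{\mathrm T})x$ |
| Every-visit Monte Carlo | $-x$ |
| Q-learning with averaged target weights | $(-x+(I-G)(u-\bar v),\ \beta(w-u))$ |
| TDC [6] and Greedy-GQ [7], with $\beta$ large | $(-Gx-(I-G^{\mathrm T})u,\ -\beta(Gx+u))$ |
| GTD2 [6] | $(G^{\mathrm T}u,\ -\beta(Gx+u))$ |
| SARSA(0) with momentum | $(u,\ -\beta(Gx+u))$ |

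In each case the prefix $p$ contributes $O(1+\|z\|)$ to $F_N$, which gives A1. The matrix $G$ is triangular with unit diagonal, and $G+G^{\mathrm T}$ and $G^{\mathrm T}G$ are positive definite, which gives A2. The first five rows also satisfy A3. The last two have $CB=0$.

Neither A1 nor A2 can be dropped. Without A2, the rule $U=0$ converges. For A1, take ε-greedy exploration with $\epsilon>0$ and multiply the SARSA(0) update by the importance weight $\prod_i 1/(2\pi(a_i|s_i))$ of the whole trajectory, in the manner of [14]. The mean update is then that of TD(0) for the uniform policy. By the fixed-policy argument of [1], this rule converges on every finite acyclic MDP with full-rank features. With the empty prefix it has the same $f$ as SARSA(0), but it never forgets a nonempty prefix.

## 3 The result

An adversary who could change the rewards on a schedule would easily keep the weights moving. An MDP, however, remembers nothing between trajectories, and the auxiliary weights are hidden from it. It can only begin each trajectory by offering choices that reveal the direction of $w$, and then present laps whose parameter depends on the answers. By A1 the laps dominate the update. So the MDP acts as a memoryless feedback from $w$ to $v$. The main work is to show that such feedback can sustain a stable cycle whatever the hidden dynamics are.

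Call an MDP *$\eta$-exact* if its features and rewards have norm at most 2, its feature matrix has full rank, and $|\phi(s,a)^{\mathrm T}w^*-Q^\pi(s,a)|\le\eta$ for all $s$, $a$ and all policies $\pi$.

**Theorem 1** *Suppose a learner satisfies A1 and A2, and let $0<\eta<1$. There are an $\eta$-exact MDP, a nonempty open set $Z_0$ and a constant $K$ with the following property. For every $z_0\in Z_0$ and every learning-rate sequence, with probability at least $1-K\sum_t\alpha_t^2$:*

1. *$z_t$ stays within $\eta$ of $z^*$, but $w_t$ does not converge;*
2. *the greedy policy earns the highest possible return, $\eta/2$, infinitely often, and the lowest possible return, $0$, infinitely often.*

PROOF: Lemma 2, below, supplies a smooth, compactly supported $\kappa:\mathbb R^3\to\mathbb R^3$ such that the vector field

$$X(\xi)=A\xi+B\kappa(C\xi)$$

has an asymptotically stable periodic orbit $\Gamma$ on which $C\xi$ is not constant. Choose $i_0\le3$, $\theta_0$ and $r\in(0,1)$ so that the coordinate $\xi_{i_0}$ takes both values $\theta_0\pm3r$ on $\Gamma$. Let $R=1+\max_\Gamma\|\xi\|$. Let $\rho$ and $\delta_0$ be the constants given by Lemma 4 for $X$, $\Gamma$ and $r$.

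We reproduce this field at a small scale $c$. Put $\xi=(z-z^*)/c$, and consider only $\|\xi\|\le R$. For small $c$ we have $w_4=1+O(c)\ge1/2$, so

$$y:=C\xi/w_4=C\xi+O(c),\qquad (e_i-c\theta e_4)^{\mathrm T}w=c\,w_4(y_i-\theta).$$

Apply Lemma 1 with tolerance $c\delta/2$ and bonus $b=\eta/2$, where $\delta$ is small. Take $g_1=e_{i_0}-c\theta_0e_4$. For the other vectors take $e_i-c\theta e_4$, with $i\le3$ and $\theta$ in a grid of mesh $\delta$ on $[-2R,2R]$.

Given the votes $\sigma$, let $\hat y_i$ be the largest grid point $\theta$ for which the vote on $e_i-c\theta e_4$ is 1, or $-2R$ if there is none. With probability at least $1-c\delta/2$, every vote with $|y_i-\theta|\ge\delta$ is correct. In that case $|\hat y_i-y_i|\le2\delta$ for all $i$. Set $v(\sigma)=c\kappa(\hat y)$.

Since $\kappa$ is bounded and Lipschitz, A2 and Lemma 1(b) show that the normalized mean update $h$ satisfies

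$$\sup_{\|\xi\|\le R}\|h(z)/c-X(\xi)\|\to0\quad\text{as }c,\delta\to0.$$

Fix $c$ and $\delta$ so small that this supremum is at most $\delta_0$, that $cR<\eta$, and that $\|y-C\xi\|<r$. By Lemma 1(c) we can also make the MDP $\eta$-exact.

Let $Z_0$ be the set of $z$ with $\operatorname{dist}(\xi,\Gamma)<\rho$, and let $t_0$ be the first time that $\operatorname{dist}(\xi_t,\Gamma)>r$. Write $a_t=\nu\alpha_t$. For $t<t_0$,

$$\xi_{t+1}=\xi_t+a_t\bigl(X(\xi_t)+\zeta_t\bigr)+b_t,\qquad \|\zeta_t\|\le\delta_0,\qquad b_t=\alpha_tm_t+O(\alpha_t^2),$$

where the $m_t$ are bounded martingale differences. From $t_0$ on, continue this recursion with $\zeta_t=b_t=0$.

We may assume $K\sum\alpha_t^2<1$. If $K$ is large enough, this forces $a_t\le\delta_0$ and makes the norms of the $O(\alpha_t^2)$ terms sum to at most $\delta_0/2$. By Doob's inequality, again for $K$ large enough, all partial sums of the $b_t$ then have norm at most $\delta_0$ with probability at least $1-K\sum\alpha_t^2$.

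On that event Lemma 4 applies. It shows that $t_0=\infty$, and that $\xi_t$ comes within $r$ of each point of $\Gamma$ infinitely often. So coordinate $i_0$ of $\xi_t$ is at least $\theta_0+2r$ infinitely often and at most $\theta_0-2r$ infinitely often. This proves the first claim. At these times $g_1^{\mathrm T}w_t$ is positive and negative respectively, so the greedy policy earns $b$ and $0$. □

Under A3 we can remove the restrictions on the starting point and on the size of the learning rates. The proof uses an outward spiral, as in Shapley's example for fictitious play [15].

**Theorem 2** *Suppose an ε-greedy learner satisfies A1–A3, and let $0<\eta<1$. There is an $\eta$-exact MDP on which, for every $z_0$ and every learning-rate sequence, $z_t$ converges with probability 0.*

PROOF: Lemma 5 gives a $2\times3$ matrix $P$ with $\|P\|\le1$, a $3\times2$ matrix $S$, and $\mu>0$, such that

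$$d^{\mathrm T}PCBS\,d=\mu\ \text{ for all unit } d,\qquad Y:=PHS\ \text{ has no eigenvalue in }[0,\infty).$$

Write $x=PCz\in\mathbb R^2$. Let $d_1,\dots,d_m$ be equally spaced unit vectors, with $m$ even. Put $\hat x=x/\|x\|$ if $x\ne0$, and $\hat x=d_1$ if $x=0$.

Call $\sigma\in\{0,1\}^m$ *consistent* with a unit vector $d$ if $\sigma_j=\mathbf 1\{d_j^{\mathrm T}d>0\}$ whenever $d_j^{\mathrm T}d\neq0$. Let $d_\sigma$ be such a vector if one exists, and $d_1$ otherwise. Apply Lemma 1 with $g_j=(P^{\mathrm T}d_j,0)$, $v(\sigma)=cSd_\sigma$, $b=0$ and tolerance $c^2$. Then $g_j^{\mathrm T}w=d_j^{\mathrm T}x$, and the MDP is $\eta$-exact for small $c$.

We first check that $d_\sigma$ estimates $\hat x$. If $x\ne0$, then $\sigma$ is consistent with $\hat x$ with probability at least $1-c^2$. Two unit vectors consistent with the same $\sigma$ are at an angle of at most $2\pi/m$. If $x=0$, the votes are independent and identically distributed. A consistent $\sigma$ must have opposite votes on $d_j$ and $-d_j$ for all but at most one of the $m/2$ such pairs, which has probability at most $m2^{-m/2}$. So for every $z$,

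$$E\|d_\sigma-\hat x\|\le 2\pi/m+2c^2+2m2^{-m/2}.\tag{1}$$

Let $M_t=U(z_t,\tau_t)-\nu h(z_t)$. These martingale differences are bounded while $z_t$ stays in a bounded set. By stopping at the exit times of large balls, we see that $\sum\alpha_tM_t$ and $\sum\alpha_t\hat x_t^{\mathrm T}PCM_t$ converge on almost every bounded path.

Suppose that $z_t\to z_\infty$ on a path where both series converge. Then $\sum\alpha_th(z_t)$ converges, so the $\alpha$-weighted averages of $h(z_t)$ tend to 0. We derive a contradiction. Constants below do not depend on $c$, $m$ or the path.

By A3 and Lemma 1(b), $\|h(z)-f(z,0)\|\le K_1c(1+\|z\|)$. Averaging gives

$$\rho_0\|z_\infty-z^*\|\le\|f(z_\infty,0)\|\le K_1c(1+\|z_\infty\|).$$

So for small $c$, the vector $\xi_\infty=(z_\infty-z^*)/c$ has norm at most a constant $K_2$. On $\|\xi\|\le K_2+1$, assumption A2 and (1) give

$$\|h(z)/c-A\xi-BS\hat x\|\le\delta,\tag{2}$$

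where $\delta$ is as small as we like if $c$ is small and $m$ is large.

Let $\bar d$ be a limit point of the weighted averages of $\hat x_t$. Averaging (2), and then multiplying by $PCA^{-1}$, we get

$$A\xi_\infty+BS\bar d=O(\delta),\qquad x_\infty/c-Y\bar d=O(\delta).\tag{3}$$

If $x_\infty\ne0$, then $\bar d=\hat x_\infty$. So $(\lambda I-Y)\bar d=O(\delta)$ with $\lambda=\|x_\infty\|/c$. But $\|(\lambda I-Y)d\|$ is bounded away from 0 over all $\lambda\ge0$ and unit $d$. This is a contradiction for small $\delta$.

If $x_\infty=0$, then (3) and the invertibility of $Y$ give $\bar d=O(\delta)$, and hence $A\xi_\infty=O(\delta)$. For small $\delta$ and all large $t$, inequality (2) now gives $\hat x_t^{\mathrm T}PCh(z_t)\ge c\mu/2$. Therefore

$$\|x_{t+1}\|\ge\hat x_t^{\mathrm T}x_{t+1}\ge\|x_t\|+\tfrac12\nu c\mu\,\alpha_t+\alpha_t\hat x_t^{\mathrm T}PCM_t-O(\alpha_t^2).$$

Summing shows that $\|x_t\|\to\infty$, again a contradiction. □

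The first lemma builds the MDP. We call the bits $\sigma_j$ *votes*.

**Lemma 1** *Assume A1 and A2. Fix $g_1,\dots,g_m\in\mathbb R^4$, a map $v:\{0,1\}^m\to\mathbb R^3$, a bonus $b\ge0$ and a tolerance $\delta>0$. There are a constant $\nu>0$ and an MDP in which each trajectory determines some $\sigma\in\{0,1\}^m$ and earns total reward $b\sigma_1$, such that:*

*(a) Given $w$, the votes are independent, and the law of $\sigma_j$ is a fixed function of $g_j^{\mathrm T}w$. With probability at least $1-\delta$, we have $\sigma_j=\mathbf 1\{g_j^{\mathrm T}w>0\}$ for all $j$ with $|g_j^{\mathrm T}w|\ge\delta$. Under ε-greedy exploration this extends to all $j$ with $g_j^{\mathrm T}w\ne0$, and under the greedy policy it holds surely for those $j$.*

*(b) The function $h(z)=E\,U(z,\tau)/\nu$ is within $\delta$ of $E f(z,v(\sigma))$ when $\|z-z^*\|\le1$. Under A3 it is within $\delta(1+\|z\|)$ for every $z$.*

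*(c) The weights $w^*$ represent every $Q^\pi$ with error at most $b+\max_j|g_j^{\mathrm T}w^*|+\max_\sigma\|v(\sigma)\|$.*

PROOF: Start at the root of a complete binary tree of depth $mk$, with $k$ odd. Divide its levels into $m$ groups of $k$. In group $j$, action 1 has feature $g_j$, action 0 has feature 0, and rewards are zero. Let $\sigma_j$ be the majority action in group $j$. Each leaf has zero features, pays $b\sigma_1$, and leads to its own string of $N$ laps with parameter $v(\sigma)$. The trajectory then ends.

The actions in the tree are independent, and those in group $j$ equal 1 with probability $\psi(g_j^{\mathrm T}w)$. Since $\psi(-\delta)<1/2<\psi(\delta)$, Hoeffding's inequality gives (a) for large $k$. For ε-greedy exploration, $\psi$ is constant on each open half-line, so no margin is needed.

With $k$ fixed, there are finitely many records $p$ of the part before the laps. The mean update is $\sum_p\Pr(p\,|\,w)F_N(z,p,v(\sigma))$. So (b) holds with $\nu=\nu_N$ for large $N$.

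Under any policy, the true values in the tree lie in $[0,b]$, and those in the laps are $\phi_i^{\mathrm T}\bar v(\sigma)$. This gives (c). □

The next two lemmas construct the feedback. In both, $A$ is an $n\times n$ matrix whose eigenvalues have negative real part, and $CA^{-1}B$ is an invertible $3\times3$ matrix.

We use the Andronov–Witt theorem [16, Ch. IX]: a nonconstant periodic solution of a smooth autonomous equation in $\mathbb R^n$ is asymptotically orbitally stable if the transition matrix of its linearization over one period has $n-1$ eigenvalues in the open unit disk.

**Lemma 2** *There is a smooth, compactly supported $\kappa:\mathbb R^3\to\mathbb R^3$ such that $\dot\xi=A\xi+B\kappa(C\xi)$ has an asymptotically stable periodic orbit on which $C\xi$ is not constant.*

PROOF: We choose the linearization first and then fit an orbit and a feedback to it. Take $T$ and $L(t)$ from Lemma 3, with $T$ so large that $C(i\omega I-A)^{-1}B$ is invertible for $\omega=\pi/T$.

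The equation $\dot p=(A+BLC)p$ has a nonzero real solution with $p(t+T)=-p(t)$. The analytic function $Cp$ is not identically zero, since otherwise $\dot p=Ap$ and $p$ would decay. Define

$$\xi(t)=-\tfrac12\int_t^{t+T}p,\qquad u(t)=-\tfrac12\int_t^{t+T}LCp,\qquad y=C\xi.$$

Then $\dot\xi=p$ and $\dot u=L\dot y$, and $\dot y\neq0$ almost everywhere. The function $\dot\xi-A\xi-Bu$ has derivative zero and changes sign under a shift by $T$, so it vanishes. Over the full period $2T$, the transition matrix of $A+BLC$ has $n-1$ eigenvalues in the open unit disk.

The curve $y$ may meet itself, so $u$ need not be a function of $y$. To repair this, let $y_1(t)=g\cos\omega t+g'\sin\omega t$, where $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^3$. By the choice of $T$ there are sinusoids $\xi_1$ and $u_1$, linear in $(g,g')$, with $\dot\xi_1=A\xi_1+Bu_1$ and $C\xi_1=y_1$. For $\gamma>0$ put

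$$(\xi_\gamma,u_\gamma,y_\gamma)=(\xi,u,y)+\gamma(\xi_1,u_1,y_1).$$

For $s\ne t$ modulo $2T$, the equation $y_\gamma(s)=y_\gamma(t)$ confines $(g,g')$ to an affine subspace of codimension 3, which depends smoothly on $(s,t)$. The union of this two-parameter family has measure zero in $\mathbb R^6$. The same reasoning applies to the equations $\dot y_\gamma(t)=0$. So with probability 1, $y_\gamma$ is a smoothly embedded closed curve.

Now correct the gain by setting

$$L_\gamma=L+\frac{(\dot u_\gamma-L\dot y_\gamma)\,\dot y_\gamma^{\mathrm T}}{\|\dot y_\gamma\|^2}.$$

Then

$$L_\gamma\dot y_\gamma=\dot u_\gamma,\qquad \|L_\gamma-L\|=\frac{\|\dot u_1-L\dot y_1\|}{\|\dot y/\gamma+\dot y_1\|}.$$

The numerator has bounded second moment, and $\dot y_1(t)$ has law $N(0,\omega^2I)$. Since $\|\cdot\|^{-2}$ is locally integrable in $\mathbb R^3$, the function $x\mapsto E\|x+\dot y_1(t)\|^{-2}$ is bounded and tends to 0 at infinity. The Cauchy–Schwarz inequality and dominated convergence give

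$$E\int_0^{2T}\|L_\gamma-L\|\,dt\to0\quad\text{as }\gamma\to0.$$

By Gronwall's inequality, a transition matrix depends continuously on the coefficients in the $L^1$ norm. So we can fix $\gamma$, $g$ and $g'$ such that $y_\gamma$ is embedded and the transition matrix of $A+BL_\gamma C$ over $[0,2T]$ still has $n-1$ eigenvalues in the open unit disk.

Each point of a thin tube around the curve can be written uniquely and smoothly as $y_\gamma(t)+q$, with $q$ small and orthogonal to $\dot y_\gamma(t)$. Set

$$\kappa(y_\gamma(t)+q)=u_\gamma(t)+L_\gamma(t)q,$$

and multiply by a smooth cutoff that is supported in the tube and equals 1 near the curve. Then $\xi_\gamma$ solves $\dot\xi=A\xi+B\kappa(C\xi)$.

The derivative of $\kappa$ at $y_\gamma(t)$ agrees with $L_\gamma(t)$ on normal vectors by definition. It agrees on the tangent vector because $L_\gamma\dot y_\gamma=\dot u_\gamma$. So the linearization along the orbit is $A+BL_\gamma C$, and the Andronov–Witt theorem applies. □

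Moving eigenvalues with a periodic output gain is the subject of Brockett's stabilization problem [17]; see also [18]. We prove directly the one placement that we need.

**Lemma 3** *There are arbitrarily large $T$ for which some real, $T$-periodic, $3\times3$ trigonometric polynomial $L(t)$ has the following property. The transition matrix of $\dot p=(A+BL(t)C)p$ over $[0,T]$ has $-1$ as a simple eigenvalue, and all its other eigenvalues lie in the open unit disk.*

PROOF: The subspace $\{p:Ce^{At}p\equiv0\}$ is invariant for every $L$. The transition matrix acts on it as $e^{AT}$, whose eigenvalues lie in the open unit disk. Passing to the quotient leaves $CA^{-1}B$ unchanged, so we may assume that this subspace is zero. Then $\max_{0\le t\le1}\|Ce^{At}p\|\ge c_0\|p\|$ for some $c_0>0$ and all $p$.

Choose a nonzero $a\in\mathbb R^3$, taking it in the kernel of $CB$ if $CB$ is singular. Since $Ba\ne0$, we may put $q_T=e^{AT}Ba/\|e^{AT}Ba\|$. By the inequality above, every unit interval contains a $T$ for which $\|Cq_T\|$ exceeds a fixed positive constant. So along some sequence $T\to\infty$ we have $q_T\to q$ with $Cq\ne0$.

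We next find a vector $\ell$ and a matrix $L_0$ such that, with $\Phi=\exp(BL_0C)$,

$$\ell^{\mathrm T}CBa=0,\qquad \ell^{\mathrm T}C\Phi q\ne0.$$

If $CB$ is singular, take $L_0=0$ and $\ell=Cq$. Otherwise take any nonzero $\ell$ orthogonal to $CBa$, and a rotation $e^\Omega$ that carries $Cq$ to a multiple of $\ell$. Then $L_0=(CB)^{-1}\Omega$ works, because $C\Phi=e^\Omega C$.

The matrix $Ba\ell^{\mathrm T}C$ has square zero. For $s\in[1/2,2]$ and large $T$ in our sequence, put $k_s=-s/(\ell^{\mathrm T}C\Phi e^{AT}Ba)$. Then

$$\Psi_s:=\Phi e^{AT}\exp(k_sBa\ell^{\mathrm T}C)=\Phi e^{AT}-s\,\frac{\Phi q_T\,\ell^{\mathrm T}C}{\ell^{\mathrm T}C\Phi q_T}.$$

Along the sequence this converges, uniformly in $s$, to a rank-one matrix with trace $-s$. Fix $T$ so large that every $\Psi_s$ has one eigenvalue at distance less than $1/8$ from $-s$, and all others of modulus less than $1/8$. This property survives perturbations that are small uniformly in $s$.

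Consider the gain equal to $k_sa\ell^{\mathrm T}/\Delta$ on $[0,\Delta]$, to $L_0/\Delta$ on $[T-\Delta,T]$, and to zero in between. Its transition matrix is

$$\exp(\Delta A+BL_0C)\;e^{A(T-2\Delta)}\;\exp(\Delta A+k_sBa\ell^{\mathrm T}C),$$

which tends to $\Psi_s$ uniformly as $\Delta\to0$. Fix a small $\Delta$. The gain has the form $sL'(t)+L''(t)$. Replace $L'$ and $L''$ by trigonometric polynomials that are close enough in $L^1$ to preserve the eigenvalue property.

The isolated eigenvalue is real, since the matrix is real, and it is continuous in $s$. It is greater than $-1$ at $s=1/2$ and less than $-1$ at $s=2$. So it equals $-1$ for some $s$. □

The next lemma is the usual trapping argument of stochastic approximation. A version for one switched system appears in [4].

**Lemma 4** *Let $\Gamma$ be an asymptotically stable periodic orbit of a globally Lipschitz field $X$, and let $r>0$. There are $\rho,\delta_0>0$ with the following property. Suppose that $\operatorname{dist}(\xi_0,\Gamma)<\rho$ and*

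$$\xi_{t+1}=\xi_t+a_t(X(\xi_t)+\zeta_t)+b_t,$$

*where $a_t>0$, $\sum a_t=\infty$, and $a_t$, $\|\zeta_t\|$ and $\|b_0+\dots+b_t\|$ never exceed $\delta_0$. Then $\xi_t$ stays within $r$ of $\Gamma$, and comes within $r$ of each point of $\Gamma$ infinitely often.*

PROOF: Choose $\rho<r$ so that every solution of $\dot\xi=X(\xi)$ starting at distance at most $\rho$ from $\Gamma$ converges to $\Gamma$, stays within $r/2$ of it, and passes within $r/2$ of each of its points during the first period. Attraction is uniform on compact subsets of the basin. So there is a time $T$, longer than the period, after which all these solutions remain within $\rho/2$ of $\Gamma$.

Take $\delta_0\le1$, and cut the sequence into consecutive blocks on which $\sum a_t\in[T,T+1]$. Suppose a block starts within $\rho$ of $\Gamma$. By the discrete Gronwall inequality, its piecewise constant interpolation stays within $K'\delta_0$ of the solution with the same starting point. Here $K'$ depends only on $X$, $\Gamma$, $r$ and $T$. If $K'\delta_0<\rho/2$, the block stays within $r$ of $\Gamma$, passes within $r$ of each point of $\Gamma$, and ends within $\rho$ of $\Gamma$. Induction over the blocks finishes the proof. □

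**Lemma 5** *Let $H$ and $D$ be real $3\times3$ matrices, with $H$ invertible and $D$ of rank at least 2. There are a $2\times3$ matrix $P$ with $\|P\|\le1$, a $3\times2$ matrix $S$, and $\mu>0$, such that $PDS-\mu I$ is skew-symmetric and $PHS$ has no eigenvalue in $[0,\infty)$.*

PROOF: Let $W$ be the matrix of $2\times2$ minors of $DH^{-1}$. It is nonzero, and its determinant is $\det(DH^{-1})^2\ge0$. So $W$ is not a nonpositive multiple of $I$. Hence there is a $q\neq0$ such that $Wq$ is not a nonpositive multiple of $q$. The vector $p=q/\|q\|+Wq/\|Wq\|$ has positive inner product with both $q$ and $Wq$.

Every vector in $\mathbb R^3$ is a cross product. So $p$ and $q$ are the vectors of $2\times2$ minors of some $2\times3$ matrix $P$ and some $3\times2$ matrix $S_0$. Put $S_1=H^{-1}S_0$. By the Cauchy–Binet formula,

$$\det(PHS_1)=p^{\mathrm T}q>0,\qquad\det(PDS_1)=p^{\mathrm T}Wq>0.$$

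Rescaling $P$ so that $\|P\|\le1$ preserves both signs.

Let $Y_0=(PHS_1)(PDS_1)^{-1}$. Let $J$ be a rotation by $\pm90^\circ$, with the sign chosen so that $\operatorname{tr}(Y_0J)\le0$. Since $\det(Y_0J)>0$, the matrix $Y_0J$ has no eigenvalue in $[0,\infty)$. The same holds for $Y_0(J+\mu I)$ when $\mu>0$ is small. Take $S=S_1(PDS_1)^{-1}(J+\mu I)$. Then $PDS=J+\mu I$ and $PHS=Y_0(J+\mu I)$. □
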